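\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Optimal Reductions for Combinatorial Online Selection over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{prophet inequality over time}, the decision-maker fixes on arrival how long each accepted value is held, and collects that value for every unit of the holding time. Optimal guarantees are known when one value can be held at a time. We study the general problem, in which the set held at each moment must belong to a downward-closed family.

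We give a black-box reduction that turns online selection algorithms that are $\alpha$-competitive for each fixed horizon into an $\alpha/e$-competitive policy over time. It applies to every input that does not react to the decisions, and so it covers prophet, single-sample and secretary models at once. The factor $1/e$ is optimal: there are instances with independent values where an online algorithm matches the prophet for each fixed horizon, yet no policy over time exceeds the ratio $1/e+\varepsilon$. For IID requests from a known distribution and periods of unit length, the optimal factor of the reduction is $2/(1+\sqrt2+\ln(1+\sqrt2))\approx0.6069$. In the same setting, we determine the optimal asymptotic competitive ratio for combinatorial auctions with XOS valuations. It is $\approx0.5989$, it is given by a Bessel function, and it is also achievable on every matroid. Finally, for independent non-identical values, the ratio $1/2$ is unattainable over time already on a matroid of rank two.
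\end{abstract}

\section{Introduction}\label{sec:intro}

A prophet inequality compares a decision-maker, who sees independent random values one by one and must accept or reject each on arrival, with a prophet who sees them all in advance. With a single selection, the decision-maker can secure half of the prophet's expected value \cite{KS77}. Much of the use of this result in mechanism design comes from its combinatorial extensions. The \emph{competitive ratio} $1/2$ holds under any matroid constraint \cite{KW12} and for auctions with XOS valuations \cite{FGL15}, and a constant ratio holds for subadditive valuations \cite{CC23}. We call these problems \emph{static}: an acceptance is permanent, and only the final set is rewarded.

In the \emph{prophet inequality over time} (POT) of Abels, Pitschmann and Schmand \cite{APS25}, the resource is leased. The decision-maker chooses the duration of each contract when she signs it, earns the accepted value per unit of time, and cannot cancel. A long contract may block a better request, and a short one may leave the resource idle. With several resources there is a further difficulty. A good feasible set takes time to assemble, and it may be incompatible with the set that is currently earning.

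The case of a single slot is well understood. For independent and identically distributed (IID) values, Abels et al.\ \cite{APS25} placed the asymptotic ratio between $0.598$ and $0.618$. Perez-Salazar and Verdugo \cite{PV24} characterized the optimal ratio for each number of periods by a convex program, and computed its limit to be $\approx0.609$. For independent non-identical values, Cristi and Oren \cite{CO24} proved the ratio $1/2$. In this work we ask how much of the combinatorial theory survives over time, and at what cost.

\subsection{Our Contribution and Results}

We determine the worst-case cost of passing from static selection to selection over time, both for arbitrary and for IID requests. We then obtain sharper results for matroids and XOS auctions.

\medskip\noindent{\bf An optimal reduction.}
Suppose that for each horizon $T$ we have an $\alpha$-competitive static algorithm for the first $T$ requests. Theorem~\ref{thm:reduction} turns these algorithms into an $\alpha/e$-competitive policy over time. The constraint can be any downward-closed family, and the input can be any sequence that does not react to the decisions. The policy cuts time into random epochs and follows one static algorithm in each. The epochs depend only on the lengths of the periods, so the policy needs no information beyond what the static algorithms use. For example, we obtain the following ratios over time.
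\begin{itemize}[itemsep=0pt]
\item $1/(2e)$ for every matroid with independent values in a fixed order, given one sample of each value. The static ratio is $1/2$ \cite{ABHM26}.
\item $1/((6+\varepsilon)e)$ for auctions with independent subadditive valuations from known distributions. The static ratio is $1/(6+\varepsilon)$ \cite{CC23}.
\item $1/(4e)$ for every matroid with adversarial values in random order. The static ratio is $1/4$, with no advance knowledge of the matroid \cite{Sin26}.
\end{itemize}
For a known finitely supported input distribution, a single policy achieves the factor $1/e$ in every period simultaneously (Corollary~\ref{cor:anytime}).

The factor cannot be improved. Theorem~\ref{thm:tight} gives instances with independent values in which $\alpha=1$ for every horizon, while no policy over time has a ratio above $1/e+\varepsilon$. This shows that the reduction is optimal. A particular class of constraints may admit a smaller loss.

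\medskip\noindent{\bf Sharper guarantees for IID requests.}
Suppose that the requests are IID from a known distribution and the periods have unit length, as in \cite{APS25,PV24}. Then the factor $1/e$ improves to
\[
\kappa=\frac{2}{1+\sqrt2+\ln(1+\sqrt2)}\approx0.6069,
\]
and no larger fraction of the static algorithms' values can be guaranteed (Theorem~\ref{thm:iid}).

For XOS auctions in this setting, we find the optimal competitive ratio itself. As the number $n$ of periods grows, it converges to $1/\sigma^*\approx0.5989$, where $\sigma^*$ is the positive root of
\begin{equation}\label{eq:root}
\sum_{k\ge0}\frac{(k-1)\,\sigma^k}{(k!)^2}=0.
\end{equation}
Our policy has ratio at least $n/((n+1)\sigma^*)$ for every $n$, and the same guarantee holds on every matroid (Theorem~\ref{thm:bessel}). Thus IID requests on an arbitrary matroid lose at most about $0.011$ against the single-slot limit of \cite{PV24}.

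\medskip\noindent{\bf Matroids are harder than a single slot.}
For independent values, the ratio $1/2$ holds for static matroids \cite{KW12} and for a single slot over time \cite{CO24}. Their common generalization is false. Theorem~\ref{thm:matroid} gives an upper bound of $0.4996$ on a graphic matroid of rank two. We do not determine the exact ratio for matroids, either for IID or for non-identical requests. Table~\ref{tab:results} lists our bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Setting & Lower bound & Upper bound\\
\hline\hline
Factor of the reduction, arbitrary requests & $1/e$ & $1/e$\\
Factor of the reduction, IID requests & $\kappa\approx0.6069$ & $\kappa$\\
\hline
Ratio for XOS auctions, IID, $n\to\infty$ & $1/\sigma^*\approx0.5989$ & $1/\sigma^*$\\
Ratio for matroids, IID, $n\to\infty$ & $1/\sigma^*$ & $\approx0.609$ \cite{PV24}\\
Ratio for matroids, independent values & $1/(2e)$, one sample & $0.4996$\\
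\hline
\end{tabular}
\caption{Worst-case guarantees over time. The IID rows assume a known distribution and unit lengths.}
\label{tab:results}
\end{table}

\subsection{Related Work}

Contracts of chosen duration have also been studied for cost minimization under a covering requirement \cite{DFG20,CP26}. In the literature on reusable resources, by contrast, the duration usually comes with the request. Avadhanula et al.\ \cite{ACC23} adapt greedy contention resolution schemes to elements with given activity times. Aminian, Niazadeh and Nuti \cite{ANN26} reduce allocation under stationary arrivals to stationary contention resolution schemes. Both approaches start from a rounding scheme of a special kind. Ours starts from any online algorithm, and it uses the freedom to choose durations.

Our reduction is related in spirit to the conversion of contract algorithms into interruptible ones \cite{RZ91} and to online bidding, where randomly shifted geometric sequences give the constant $e$ \cite{CKNY08}. In those problems the result of a finished run stays available. Here it must be given up before the next run starts, and we use epochs of random relative length.

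The residual functions in Section~\ref{subsec:bessel} are those of Kleinberg and Weinberg \cite{KW12} and of Feldman, Gravin and Lucier \cite{FGL15}, which Ehsani et al.\ \cite{EHKS18} used for random arrivals. Giving a request its share in the optimum of a random list follows Kesselheim et al.\ \cite{KRTV13}. Our contribution there is the optimal schedule of list sizes and the matching upper bound. That bound uses a large family of partitions of the items, as does the proof by Esfandiari and Hajiaghayi \cite{EH26} that $1-1/e$ is optimal for static IID XOS auctions. The random groups in Section~\ref{subsec:hard} come from Babaioff, Immorlica and Kleinberg \cite{BIK07}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. An instance has $n$ periods with known lengths $\lambda_1,\ldots,\lambda_n\ge0$, where $\lambda_n>0$. At the start of period $t$, the $t$-th \emph{request} is revealed. It is a finite set $N_t$ of elements with non-negative values. We denote by $X(S)$ the total value of a set $S$, and we assume that it has finite expectation. The feasible sets form a downward-closed family $\calF$ of subsets of $N_1\cup\cdots\cup N_n$. The requests may be random, correlated or adversarial, but they do not react to the decisions. Each request is observed whether or not it can be served.

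In period $t$, a \emph{policy} $\pi$ accepts some elements of $N_t$ and irrevocably assigns to each a last period $d\ge t$. The element is held in periods $t,\ldots,d$. The set $A_t$ held in period $t$ must belong to $\calF$, and the value of the policy is
\[
v(\pi)=\EE\Big[\sum_{t=1}^n\lambda_tX(A_t)\Big].
\]
The \emph{prophet value} $P$ is the expected reward of the best such schedule in hindsight, and the competitive ratio of $\pi$ is $v(\pi)/P$. The POT problem of \cite{APS25,PV24} has unit lengths, one element per period, and feasible sets of size at most one.

Let $\OPT_t$ be the largest value of a feasible subset of $N_1\cup\cdots\cup N_t$, let $M_t=\EE[\OPT_t]$, and let $M_0=0$. Since $X(A_t)\le\OPT_t$, we have
\[
P\le B:=\sum_{t=1}^n\lambda_tM_t.
\]
Our lower bounds on competitive ratios hold against $B$, and our upper bounds hold against $P$.

A \emph{static algorithm with horizon $T$} sees the first $T$ requests one by one and irrevocably accepts a feasible set $S_T$. It is $\alpha$-competitive if $\EE[X(S_T)]\ge\alpha M_T$. When the input distribution is known, we let $V_T$ be the supremum of $\EE[X(S_T)]$ over such algorithms. For any policy, membership in $A_T$ is decided on arrival. Hence $v(\pi)\le\sum_T\lambda_TV_T$.

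We say that the requests are \emph{IID} if each has a type drawn independently from one distribution, which the policy can sample. The type determines the elements and their values, and at most one element per request can be accepted. Feasibility depends on the types and the chosen elements, and not on the arrival periods. We use two examples.
\begin{itemize}[itemsep=0pt]
\item In a \emph{matroid instance}, a type is a point of a fixed finite matroid together with a value. The requests held must have distinct points that form an independent set.
\item In an \emph{XOS auction}, a type is a valuation on a fixed finite set of items that is a maximum of non-negative additive functions, called clauses. The elements are the bundles, and the bundles held must be disjoint.
\end{itemize}

It is convenient to build hard instances with unequal lengths and several elements per period. The next proposition removes both features. Its proof is in Appendix~\ref{app:general}.

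\begin{proposition}\label{prop:padding}
Consider an instance with fixed sets $N_t$, a fixed family $\calF$, and independent finitely supported values. Let $W$ be its optimal policy value. For an integer $K$, replace period $t$ by $|N_t|$ unit periods that present $N_t$ in any fixed order, followed by $\lfloor K\lambda_t\rfloor+1$ unit periods that present elements belonging to no feasible set. As $K\to\infty$, the new instance has optimal policy value at most $KW+O(1)$ and prophet value at least $KP$.
\end{proposition}

\section{An Optimal Reduction via Random Epochs}\label{sec:reduction}

In this section, we prove our main result and show that its constant is best possible.

\begin{theorem}\label{thm:reduction}
For each $T\in[n]$, let $\calA_T$ be a static algorithm with horizon $T$ and output $S_T$. There is a policy $\pi$, using only the lengths and black-box runs of these algorithms, such that
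\[
v(\pi)\ge\frac1e\sum_{T=1}^n\lambda_T\,\EE[X(S_T)].
\]
In particular, if every $\calA_T$ is $\alpha$-competitive, then $v(\pi)\ge(\alpha/e)B$.
\end{theorem}

\subsection{General Analysis}

We first describe the idea. The policy runs the static algorithms in the background. During an epoch it copies the acceptances of one of them, and all these contracts end with the epoch. An element accepted by $\calA_T$ long before $T$ is unlikely to be copied, but when it is copied it is held for a long time. We choose the epochs so that these two effects cancel exactly.

We measure time with a clock that runs down. Let $L_t=\lambda_t+\cdots+\lambda_n$ and $L_{n+1}=0$, so that request $t$ arrives at clock value $L_t$. For $0<h\le L_1$, let $T(h)$ be the last period with $L_{T(h)}\ge h$. The set $\{h:T(h)=T\}$ is the interval $(L_{T+1},L_T]$, of length $\lambda_T$.

\paragraph{The policy.}
Draw a Poisson process on $(0,\infty)$ with intensity $\mathrm{d}x/x$, independently of everything else. Each pair $b<a$ of consecutive points defines an \emph{epoch} $(b,a]$. Its \emph{target} is
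\[
h=b\,e^{1-u}\in(b,a),\qquad\text{where }u=b/a.
\]
If $h>L_1$, nothing is accepted in this epoch. Otherwise, in every period $j$ with $h\le L_j\le a$, accept the elements that $\calA_{T(h)}$ accepts in period $j$. Hold them through the last period $d$ with $L_d>b$.

Here $\calA_{T(h)}$ is run on the input from period one, and its earlier acceptances are ignored. Only the finitely many epochs that meet $[L_n,L_1]$ matter. An element accepted in the epoch $(b,a]$ is held only in periods $t$ with $L_t\in(b,a]$. Thus each $A_t$ is contained in a single set $S_T$, and the policy is feasible.

Define $\phi(u)=e^{u-1}/u$, a decreasing bijection from $(0,1]$ onto $[1,\infty)$. In terms of $h$ and $u$, the endpoints of an epoch are $a=h\phi(u)$ and $b=he^{u-1}$. The following identity is the cancellation that we need.

\begin{lemma}[Key Identity]\label{lem:identity}
For every $r\ge1$, we have $\displaystyle\int_0^1\mathbf 1\{r\le\phi(u)\}\,(r-e^{u-1})\dd u=\frac1e$.
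\end{lemma}
\begin{proof}
Let $\phi(u_0)=r$. The integral equals $ru_0-e^{u_0-1}+e^{-1}$, and $ru_0=e^{u_0-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix the input and the randomness of the static algorithms, and let $c_{j,T}=X(S_T\cap N_j)$. An element accepted in period $j$ of the epoch $(b,a]$ is held for time $L_j-L_{d+1}\ge L_j-b$. Therefore an epoch with parameters $h\le L_1$ and $u$ earns at least
\[
\psi(h,u)=\sum_{j\le T(h)}c_{j,T(h)}\,\mathbf 1\{L_j\le h\phi(u)\}\,(L_j-he^{u-1}).
\]
The process has no point in $(ua,a)$ with probability $u$. So, given a point at $a$, the ratio $b/a$ is uniform on $(0,1)$. By the Mecke formula, the pairs $(a,u)$ of the epochs have intensity $\mathrm{d}u\dd a/a$. For fixed $u$ the target $h$ is proportional to $a$, and hence the pairs $(h,u)$ have intensity $\mathrm{d}u\dd h/h$. The expected reward is then at least
\[
\int_0^{L_1}\!\int_0^1\frac{\psi(h,u)}h\dd u\dd h
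=\frac1e\int_0^{L_1}\sum_{j\le T(h)}c_{j,T(h)}\dd h
=\frac1e\sum_{T=1}^n\lambda_TX(S_T),
\]
where the first equality is Lemma~\ref{lem:identity} with $r=L_j/h\ge1$. Taking expectations finishes the proof.
\end{proof}

With permanent acceptances, no constant ratio is possible when the horizon is unknown \cite{HKS07}. Contracts of chosen duration remove this obstacle.

\begin{corollary}\label{cor:anytime}
If the input has a known finitely supported distribution, then there is one policy with $\EE[X(A_t)]\ge V_t/e$ for all $t\in[n]$.
\end{corollary}
\begin{proof}
The vectors $(\EE[X(A_t)])_{t\in[n]}$ achieved by policies form a polytope that does not depend on the lengths. By Theorem~\ref{thm:reduction} and continuity, for every probability vector $\lambda$ the polytope contains a point $x$ with $\sum_t\lambda_t(x_t-V_t/e)\ge0$. The minimax theorem gives one point that works for all $\lambda$.
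\end{proof}

\subsection{A Matching Hard Instance}\label{subsec:hard}

\begin{theorem}\label{thm:tight}
For every $\varepsilon>0$ there is an instance with a downward-closed constraint, unit lengths, one element per period, and independent values from known distributions, such that:
\begin{enumerate}[itemsep=0pt,label=\normalfont(\roman*)]
\item for every horizon $T$, a static algorithm obtains $\OPT_T$ with probability one;
\item every policy has value at most $(1/e+\varepsilon)P$.
\end{enumerate}
\end{theorem}

The instance has one deterministic solution for each horizon, and these solutions are mutually incompatible. The solution for the horizon at clock value $h$ has its value spread over the clock according to the measure
\[
\mu_h(I)=\frac1h\,\Pr\big[h\,\phi(\min\{Z,1\})\in I\big],
\]
where $Z$ is exponential with mean one. This measure is supported on $[h,\infty)$ and has total mass $1/h$. We defer the proof of the following properties to Appendix~\ref{app:general}.

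\begin{proposition}\label{prop:measure}
The following holds for every $h\in(0,1]$.
\begin{enumerate}[itemsep=0pt,label=\normalfont(\roman*)]
\item For $0<b<a$, we have $\int_{(b,a]}(\ell-b)\dd\mu_h(\ell)\le e^{-1}\ln(a/b)$.
\item $\mu_h([h,1])\ge1/h-1$.
\item For $\rho\in(0,1)$ and $\rho\ell\ge h$, we have $\ell\,\mu_h((\rho\ell,\ell])\le\eta(\rho)$, where $\eta$ depends only on $\rho$ and tends to $0$ as $\rho\to1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Fix $\rho\in(0,1)$ and $n$, and choose the lengths so that $L_t=\rho^{t-1}$ for $t\in[n]$. The elements are partitioned into groups, and a set is feasible if it lies in one group. There are two kinds of groups.
\begin{itemize}[itemsep=0pt]
\item For each $T\in[n]$, the deterministic group $D_T$ has one element in each period $j\le T$, with value $\mu_{L_T}((\rho L_j,L_j])$. By Proposition~\ref{prop:measure}(ii), $1/L_T-1\le X(D_T)\le1/L_T$.
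\item Each random group has one element in each period $j\ge2$. Its value is $(1-\rho)/L_j=1/L_j-1/L_{j-1}$ with probability $1/n$, and zero otherwise. We take enough random groups that, with probability at least $1-1/n$, one of them has no zero value.
\end{itemize}

\noindent{\bf The prophet.} A random group with no zero value is worth $1/L_t-1$ by period $t$. Holding all its elements to the end gives
\[
P\ge\Big(1-\frac1n\Big)\sum_{t=1}^n\lambda_t\Big(\frac1{L_t}-1\Big)=\Big(1-\frac1n\Big)(n-1)(1-\rho).
\]

\noindent{\bf The policies.} Period $n$ contributes at most $1$, because every group has value at most $1/L_n$. Call a \emph{run} a maximal interval $\{s,\ldots,d\}\subseteq[n-1]$ in which $A_t$ is a non-empty subset of one fixed group. By maximality, every element held in a run arrived during that run.

A run in $D_T$ earns at most
\[
\sum_{j=s}^{\min\{d,T\}}\mu_{L_T}((\rho L_j,L_j])\,(L_j-L_{d+1}).
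\]
We compare this sum with the integral of $\ell-L_{d+1}$ against $\mu_{L_T}$ over $(L_{d+1},L_s]$. For $j=T$ the whole mass sits at $\ell=L_T$, so there is no error. For $j<T$ the error is at most $(1-\rho)\eta(\rho)$, by Proposition~\ref{prop:measure}(iii). By part (i), the run earns at most
\[
(d-s+1)\big(e^{-1}\ln(1/\rho)+(1-\rho)\eta(\rho)\big).
\]

In a run in a random group, the element of period $s$ earns at most $(1-\rho)(1-\rho^{d-s+1})\le(d-s+1)(1-\rho)^2$. Any other element of the run, arriving in period $j$, belongs to the group held in period $j-1$. That group is determined before period $j$. So the element is non-zero with probability $1/n$, and then it earns at most $1$. Summing over $j$, all such elements contribute at most $1$ in expectation.

It follows that $v(\pi)\le(n-1)c(\rho)+2$ for every policy, where
\[
c(\rho)=\max\big\{e^{-1}\ln(1/\rho)+(1-\rho)\eta(\rho),\ (1-\rho)^2\big\}.
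\]
Since $c(\rho)/(1-\rho)\to1/e$ as $\rho\to1$, we can choose $\rho$ and then $n$ so that $v(\pi)\le(1/e+\varepsilon/2)P$.

\noindent{\bf Unit lengths.} Apply Proposition~\ref{prop:padding} with $K$ large, presenting the deterministic elements of each $N_t$ first. This gives (ii). If the latest revealed element of a random group belongs to $N_t$, then that group has value at most $1/L_t-1\le X(D_t)$, and all of $D_t$ has been revealed. So for every horizon the optimum is attained within a deterministic group, which is known in advance. This gives (i).
\end{proof}

\section{Improved Guarantees for IID Requests}\label{sec:iid}

Throughout this section, the requests are IID and the lengths are one. We first sharpen the reduction for general constraints. We then treat matroids and XOS auctions directly. All policies that we construct here hold every accepted element to the end.

\subsection{General Constraints}

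With IID requests, a policy can speed up a static algorithm by replacing some of its inputs with samples. We use this to give every step of the algorithm the same expected weight.

\begin{theorem}\label{thm:iid}
For IID requests and unit lengths, let $\calA_T$ be a static algorithm with horizon $T$ and output $S_T$, for each $T\in[n]$. There is a policy $\pi$ with
\[
v(\pi)\ge\kappa\sum_{T=1}^n\EE[X(S_T)],\qquad\text{where}\quad\frac1\kappa=\int_0^1\big(s+\sqrt{1+s^2}\big)\dd s=\frac{1+\sqrt2+\ln(1+\sqrt2)}2.
\]
The statement is false for every constant larger than $\kappa$.
\end{theorem}
\begin{proof}
Fix $T$, and let $\omega_T$ be the positive root of $\omega^2+2(T-1)\omega=n^2$. Set $\ell_1=n$, $p_j=\omega_T/\ell_j$ and $\ell_{j+1}=\ell_j-p_j$. Since $\ell_{j+1}^2\ge\ell_j^2-2\omega_T$, induction on $j\le T$ gives
\[
\ell_j\ge n-j+1>0,\qquad \ell_j^2\ge n^2-2(j-1)\omega_T\ge\omega_T^2,\qquad p_j\in(0,1].
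\]
Draw independent Bernoulli variables $\xi_j$ with means $p_j$. The $j$-th input of $\calA_T$ is the next real request if $\xi_j=1$, and a fresh sample otherwise. Accept the real elements that $\calA_T$ accepts.

For every outcome of $\xi$ the inputs are IID, so the run of $\calA_T$ is independent of $\xi$. A real element accepted at step $j$ is held for $n-\sum_{i<j}\xi_i$ periods, and
\[
\EE\Big[\xi_j\Big(n-\sum_{i<j}\xi_i\Big)\Big]=p_j\ell_j=\omega_T.
\]
This policy therefore has value $\omega_T\EE[X(S_T)]$.

With $s=(T-1)/n$, we have $1/\omega_T=(s+\sqrt{1+s^2})/n$. So $\sum_T1/\omega_T$ is a left Riemann sum of an increasing function, and it is at most $1/\kappa$. Choosing $T$ with probability proportional to $1/\omega_T$ proves the inequality. The last assertion follows from Proposition~\ref{prop:iid-hard} below, proved in Appendix~\ref{app:iid}.
\end{proof}

\begin{proposition}\label{prop:iid-hard}
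There are IID instances with $n\to\infty$ unit periods in which $\sum_TV_T\ge(1/\kappa-o(1))n$ and every policy has value at most $(1+o(1))n$.
\end{proposition}

\subsection{Analysis and Guarantees for Matroids and XOS Auctions}\label{subsec:bessel}

Let $I_0$ denote the modified Bessel function of order zero, and define
\[
y(\sigma)=I_0(2\sqrt\sigma)=\sum_{k\ge0}\frac{\sigma^k}{(k!)^2},\qquad w(\sigma)=\sigma y'(\sigma).
\]
Termwise differentiation gives $w'=y$. The function $w-y$ is the series in \eqref{eq:root}, and it increases from $-1$ to $\infty$. So it has a unique positive root $\sigma^*\approx1.6698$. We write $Y=y(\sigma^*)=w(\sigma^*)$.

\begin{theorem}\label{thm:bessel}
For IID requests and $n$ unit periods, the following holds.
\begin{enumerate}[itemsep=0pt,label=\normalfont(\roman*)]
\item Every matroid instance and every XOS auction has a policy with $v(\pi)\ge\frac{n}{n+1}\cdot\frac{B}{\sigma^*}$.
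\item For every $\varepsilon>0$ and all sufficiently large $n$, there is an XOS auction in which every policy has $v(\pi)\le(1/\sigma^*+\varepsilon)P$.
\end{enumerate}
In particular, the optimal competitive ratio for IID XOS auctions converges to $1/\sigma^*$.
\end{theorem}

We prove (i) here and (ii) in Section~\ref{subsec:xos}. The \emph{state} $A$ is the set of occupied matroid points or leased items. The next lemma provides one-step rules that play the role of the quantile thresholds for a single slot.

\begin{lemma}\label{lem:rules}
For each integer $t\ge1$ there are a function $R_t\ge0$ on states, with $R_t(\emptyset)=M_t$, and a randomized rule for serving one request, with the following property. If rule $t$ is applied in state $A$, then the expected accepted value is at least $R_t(A)/t$, and the new state $A'$ satisfies
\[
\EE[R_{t'}(A')]\ge(1-1/t)R_{t'}(A)\qquad\text{for every }t'\ge1.
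\]
\end{lemma}
\begin{proof}
Rule $t$ draws $t-1$ fresh types and inserts the real request at a uniformly random position. The resulting list $Z$ consists of $t$ IID types, and the position is independent of $Z$.

\noindent{\bf XOS auctions.} Fix an optimal allocation of all the items to the list $Z$, and a clause attaining the value of each bundle. Let $p_Z(\omega)$ be the coefficient of item $\omega$ in the clause of its owner, and let $R_t(A)=\EE[\sum_{\omega\notin A}p_Z(\omega)]$. The rule gives the real buyer her bundle minus $A$. Her clause shows that the expected value is at least $R_t(A)/t$. Each free item is taken with probability $1/t$, and $R_{t'}$ is additive over the free items. This gives the second property.

\noindent{\bf Matroids.} Let $r_Z(A)$ be the largest value of a set of requests of $Z$ that can be added to $A$, and let $R_t(A)=\EE[r_Z(A)]$. The rule computes a maximizer as a function of $Z$ and $A$, and accepts the real request if it belongs to the maximizer. The expected value is $R_t(A)/t$. Let $I$ be the set of points of the maximizer. For the second property it suffices to show, for every list $Z'$, that
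\begin{equation}\label{eq:kw}
\sum_{i\in I}\big(r_{Z'}(A)-r_{Z'}(A+i)\big)\le r_{Z'}(A).
\end{equation}
Let $C_x$ be the set of points that appear in $Z'$ with value above $x$. The greedy algorithm gives
\[
r_{Z'}(A)=\int_0^\infty\big(\rk(A\cup C_x)-\rk(A)\big)\dd x.
\]
Replacing $A$ by $A+i$ lowers the integrand by one if $A\cup C_x$ spans $i$, and leaves it unchanged otherwise. Since $A\cup I$ is independent, at most $\rk(A\cup C_x)-\rk(A)$ points of $I$ are spanned. Integrating proves \eqref{eq:kw}.
\end{proof}

The next bound is independent of the instance. It reduces our task to choosing a distribution on pairs of integers.

\begin{lemma}[Key Lower Bound]\label{lem:schedule}
Let $(J,T)$ be a random pair in $[n]\times\{0,\ldots,n\}$ such that $\EE[T\,\mathbf 1\{J=m\}]\le\Pr[J\le m]$ for all $m\in[n]$. Then some policy has value at least $\EE[J\,M_T]$.
\end{lemma}
\begin{proof}
Write $z_{m,t}=\Pr[J=m,T=t]$ and $F_m=\Pr[J\le m]$. When $m$ periods remain, including the current one, apply rule $t\ge1$ with probability $tz_{m,t}/F_m$. Reject with the remaining probability, and always reject if $F_m=0$. By hypothesis, these probabilities sum to at most one.

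Let $A^m$ be the state at the start of that period. We claim that $\EE[R_t(A^m)]\ge F_mM_t$ for all $t$. This holds for $m=n$. By Lemma~\ref{lem:rules}, the period multiplies each $\EE[R_t]$ by a factor of at least $1-\sum_{t'\ge1}z_{m,t'}/F_m\ge F_{m-1}/F_m$. The claim follows by induction. The element accepted in that period is held for $m$ periods, so its expected reward is at least
\[
m\sum_{t\ge1}\frac{tz_{m,t}}{F_m}\cdot\frac{\EE[R_t(A^m)]}t\ge m\sum_{t\ge1}z_{m,t}M_t.
\]
Summing over $m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bessel}(i)]
Let $\sigma$ be uniform on $(0,\sigma^*)$, and set $J=\lceil ny(\sigma)/Y\rceil$. Obtain $T$ by rounding $nw(\sigma)/Y$ at random to an adjacent integer, preserving its mean. Since $y$ is increasing, $\sigma/\sigma^*\le\Pr[J\le m]$ on the event $\{J=m\}$. On this event $ny/Y$ ranges over an interval of length at most one. Hence
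\[
\EE[T\,\mathbf 1\{J=m\}]=\int_{\{J=m\}}\frac\sigma{\sigma^*}\cdot\frac{ny'(\sigma)}Y\dd\sigma\le\Pr[J\le m],
\]
and Lemma~\ref{lem:schedule} applies. Let $\bar M$ be the piecewise linear interpolation of $M_0,\ldots,M_n$. Using $y=w'$, we get
\[
\EE[J\,M_T]\ge\frac1{\sigma^*}\int_0^{\sigma^*}\frac{nw'(\sigma)}Y\,\bar M\Big(\frac{nw(\sigma)}Y\Big)\dd\sigma
=\frac1{\sigma^*}\int_0^n\bar M(s)\dd s=\frac{B-M_n/2}{\sigma^*}.
\]
Restricting an optimal solution for $n$ requests to a uniformly random set of $t$ requests shows that $M_t\ge(t/n)M_n$. Therefore $M_n/2\le B/(n+1)$, which concludes the proof.
\end{proof}

\subsection{Tightness for XOS Auctions}\label{subsec:xos}

We construct an auction in which the prophet effectively has $k$ interchangeable slots, while a policy faces a separate single-slot problem on each item. Define $f$ and $G$ on $[0,Y]$ by
\[
f(w(\sigma))=y(\sigma),\qquad G(y(\sigma))=y(\sigma)^2-\sigma y'(\sigma)^2,\qquad G(x)=x\ \text{ for }x\le1,
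\]
where $\sigma\in[0,\sigma^*]$. In the instance, $f(s)$ approximates the prophet's earning rate after time $s$, and $G(x)$ bounds the value of a free item when time $x$ remains. The following calculation is deferred to Appendix~\ref{app:iid}.

\begin{proposition}\label{prop:bessel}
The function $f$ is increasing and concave, with $f(0)=1$. The function $G$ is increasing, convex and continuously differentiable. Moreover, $\int_0^Yf(s)\dd s=\sigma^*G(Y)$, and
\[
xf(s)\le G(x)+sG'(x)\qquad\text{for all }x,s\in[0,Y].
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:bessel}(ii)]
Fix a grid $Y=s_1>\cdots>s_N>0$. Let $q_0=0$, $q_i=1/s_i$ and $\nu_i=q_i-q_{i-1}$. Put $g(0)=0$ and $g(q)=qf(1/q)$ for $q\ge1/Y$, and let $z_i=(g(q_i)-g(q_{i-1}))/\nu_i$. We have $z_1=f(Y)$. With $s=1/q$, the derivative $g'(q)=f(s)-sf'(s)$ lies in $[1,f(Y)]$ and is non-increasing in $q$. Thus $z_1\ge\cdots\ge z_N>0$, and Proposition~\ref{prop:bessel} gives
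\begin{equation}\label{eq:hjb}
\sum_{i=1}^N\nu_i\big(xz_i-G(x)\big)^+=\max_{0\le i\le N}\big\{xg(q_i)-q_iG(x)\big\}\le G'(x)\qquad\text{for }x\in[0,Y].
\end{equation}

\noindent{\bf The instance.} We rescale time so that each period has length $\Delta=Y/n$, which changes no ratio. Let $k=\lfloor\sqrt n\rfloor$. The set of items is $\Omega=[k]^D$ for a large $D$, and $\|U\|$ denotes the fraction of items that lie in $U$. For $d\in[D]$ and $a\in[k]$, let $H_{d,a}=\{\omega\in\Omega:\omega_d=a\}$.

A buyer has rate $z=z_i$ with probability $k\Delta\nu_i$, and rate zero otherwise. This is a distribution when $n$ is large. Independently of the rate and across coordinates $d$, with probability $n^{-2}$ she has a label $a_d$, uniform on $[k]$. Her value for a bundle $S$ is
\[
z\cdot\max_d\|S\cap H_{d,a_d}\|,
\]
where the maximum is over her labeled coordinates and is zero if there are none. This valuation is XOS.

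\noindent{\bf The prophet.} Choose $D$ so that, with probability at least $1-1/n$, every vector in $[k]^n$ is the list of the $n$ buyers' labels at some coordinate. This event is independent of the rates. Consider the schedule on $k$ slots that always holds the $k$ highest rates seen so far, where a newcomer takes the slot of the buyer she displaces. On the event above, some coordinate $d$ labels every served buyer with her slot. Leasing the sets $H_{d,a}$ according to this schedule earns, per unit of time, $1/k$ times the sum of the $k$ highest rates seen so far.

By the law of large numbers, with probability $1-o(1)$ the buyers who arrive by time $s_i$ include at least $(1-o(1))ks_i\nu_j$ buyers of rate $z_j$, for all $j\le i\le N$. Since $\sum_{j\le i}s_i\nu_j=1$, the earning rate after time $s_i$ is at least $(1-o(1))s_ig(q_i)=(1-o(1))f(s_i)$. Hence
\begin{equation}\label{eq:xos-prophet}
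\liminf_{n\to\infty}P\ge\sum_{i=2}^N(s_{i-1}-s_i)f(s_i).
\end{equation}
For a fine grid, the right-hand side is arbitrarily close to $\int_0^Yf=\sigma^*G(Y)$.

\noindent{\bf The policies.} Fix a set $U$ of items. For a fresh buyer, let $Q=\max_d\|U\cap H_{d,a_d}\|$, and let $c_{d,a}=\|U\cap H_{d,a}\|-\|U\|/k$. For fixed $a$, the functions $\mathbf 1_{H_{d,a}}-1/k$, $d\in[D]$, are orthogonal under the uniform measure on $\Omega$ and have norm at most one. Their inner products with $\mathbf 1_U$ are the $c_{d,a}$, so $\sum_dc_{d,a}^2\le1$. The buyer has label $a$ at $d$ with probability $n^{-2}/k$. Therefore
\begin{equation}\label{eq:overlap}
\EE[Q]\le\frac{\|U\|}k+\Big(\sum_{d,a}\frac{c_{d,a}^2}{n^2k}\Big)^{1/2}\le\frac{\|U\|}k+\frac1n.
\end{equation}

Consider the start of a period, with time $x$ remaining and set $U$ of free items. Let $x_\omega$ be the time that will remain when item $\omega$ becomes free, with $x_\omega=x$ for $\omega\in U$. Let $\Psi$ be the average of $G(x_\omega)$ over $\Omega$. Initially $\Psi=G(Y)$, and at the end $\Psi=0$.

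Write $\bar x=x-\Delta$. Suppose that the buyer has rate $z$ and leases $S\subseteq U$ until time $x'\le\bar x$ remains. Let $S'$ be the part of $S$ counted by her best clause, so that $\|S'\|\le Q$. The total reward of the contract plus the change in $\Psi$ is
\begin{align*}
&z\|S'\|(x-x')+\|S\|\big(G(x')-G(\bar x)\big)+\|U\|\big(G(\bar x)-G(x)\big)\\
&\qquad\le\|S'\|\big(z\Delta+z(\bar x-x')+G(x')-G(\bar x)\big)-\|U\|\Delta G'(\bar x)\\
&\qquad\le Q\big(z\Delta+(z\bar x-G(\bar x))^+\big)-\|U\|\Delta G'(\bar x).
\end{align*}
The first inequality uses that $G$ is increasing and convex. The second holds because a convex function of $x'\in[0,\bar x]$ is maximized at an endpoint.

Given the past, $Q$ and $z$ are independent. By \eqref{eq:hjb} and \eqref{eq:overlap}, the last expression has conditional expectation at most
\[
\Big(\|U\|+\frac kn\Big)\Delta\big(\Delta g(q_N)+G'(\bar x)\big)-\|U\|\Delta G'(\bar x)=O(n^{-3/2}),
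\]
where the constant depends only on the grid. Summing over the $n$ periods gives $v(\pi)\le G(Y)+O(n^{-1/2})$. Together with \eqref{eq:xos-prophet}, this proves (ii).
\end{proof}

\section{A Separation between Matroids and a Single Slot}\label{sec:matroid}

In this section, we return to independent non-identical values. In our instance, two slots are available at first, but only one of them can be kept afterwards without blocking a valuable later request. An early contract then competes with later requests both for its own slot and for the right to stay.

\begin{theorem}\label{thm:matroid}
There is an instance on a graphic matroid of rank two, with unit lengths, one element per period, and independent values from known distributions, in which every policy has value less than $0.4996\,P$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:padding}, whose added elements are loops, we may use arbitrary lengths. Take a triangle whose sides $a,b,c$ are classes of parallel edges. A set is feasible if it has at most two edges and at most one on each side. Let $H=270$. There are seven periods, with $\lambda_5=\lambda_7=1$ and all other lengths zero. Each edge has the value below with the given probability, and value zero otherwise.
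\[
\begin{array}{c|ccccccc}
\text{period}&1&2&3&4&5&6&7\\\hline
\text{side}&a&b&b&a&b&c&c\\
\text{value}&6&6&7&H&H&H&10^4H\\
\text{probability}&1&1&1/2&4/H&5/H&1&10^{-4}
\end{array}
\]

\noindent{\bf The prophet.} In period 5 she holds the best edge of side $a$ and the best edge of side $b$. Their expected values are $10-24/H$ and $11.5-32.5/H$. She keeps the better of the two through period 7, and its expected value is
\[
6.5+(H-6.5)\Big(\frac9H-\frac{20}{H^2}\Big)\ge15.5-\frac{78.5}H.
\]
In period 7 she also holds the best edge of side $c$, of expected value $(2-10^{-4})H$. Thus
\[
P\ge(2-10^{-4})H+37-135/H=576.473.
\]

\noindent{\bf The policies.} Call one of the first five edges \emph{long} if it is held in period 7. If two edges are long, then no edge of side $c$ is held in period 7, and the later long edge contributes at most $H$ in that period. Otherwise, side $c$ contributes at most $H$ in conditional expectation, because edge 6 is decided before edge 7 is seen and both have mean $H$.

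Hence $v(\pi)\le H+\Gamma$, where $\Gamma$ is the value of the following online game on the first five edges. At most one edge per side is accepted, and each accepted edge pays its value. At most one accepted edge, designated on arrival, pays twice. There are four cases for the decisions on edges 1 and 2.
\begin{itemize}[itemsep=0pt]
\item If both are accepted, the payoff is at most $12+6=18$.
\item If only edge 2 is accepted, then only edge 4, of mean $4$, remains available. The expected payoff is at most $\max\{12+4,\,6+8\}=16$.
\item If only edge 1 is accepted, then the best expected value obtainable on side $b$ is $(7+5)/2=6$. The expected payoff is at most $12+6=18$.
\item Suppose that neither is accepted. Rejecting edge 3 gives at most $2(4+5)=18$ in expectation. Accepting it gives at most $\max\{14+4,\,7+8\}=18$.
\end{itemize}
Therefore $\Gamma\le18$ and $v(\pi)\le288<0.4996\cdot576.473$.
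\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABHM26} H.~Abdi, K.~Banihashem, M.~Hajiaghayi, and D.~Mittal. On the strong matroid secretary conjecture and beyond. arXiv:2609.19118, 2026.
\bibitem{APS25} A.~Abels, E.~Pitschmann, and D.~Schmand. Prophet inequalities over time. \emph{ACM Transactions on Economics and Computation}, 2025. arXiv:2211.10471.
\bibitem{ANN26} M.~R. Aminian, R.~Niazadeh, and P.~Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.
\bibitem{ACC23} V.~Avadhanula, A.~Celli, R.~Colini-Baldeschi, S.~Leonardi, and M.~Russo. Fully dynamic online selection through online contention resolution schemes. arXiv:2301.03099, 2023.
\bibitem{BIK07} M.~Babaioff, N.~Immorlica, and R.~Kleinberg. Matroids, secretary problems, and online mechanisms. In \emph{SODA}, 2007.
\bibitem{CP26} Q.~Chi and S.~Perez-Salazar. Online contract selection for continual coverage. arXiv:2605.16601, 2026.
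\bibitem{CKNY08} M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young. Incremental medians via online bidding. \emph{Algorithmica}, 2008.
\bibitem{CC23} J.~Correa and A.~Cristi. A constant factor prophet inequality for online combinatorial auctions. In \emph{STOC}, 2023.
\bibitem{CO24} A.~Cristi and S.~Oren. Planning against a prophet: A graph-theoretic framework for making sequential decisions. arXiv:2406.13911, 2024.
\bibitem{DFG20} Y.~Disser, J.~Fearnley, M.~Gairing, O.~G\"obel, M.~Klimm, D.~Schmand, A.~Skopalik, and A.~T\"onnis. Hiring secretaries over time: The benefit of concurrent employment. \emph{Mathematics of Operations Research}, 45(1):323--352, 2020.
\bibitem{EHKS18} S.~Ehsani, M.~Hajiaghayi, T.~Kesselheim, and S.~Singla. Prophet secretary for combinatorial auctions and matroids. In \emph{SODA}, 2018.
\bibitem{EH26} H.~Esfandiari and M.~Hajiaghayi. Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$ and a 0.6767 guarantee for i.i.d.\ weights. arXiv:2611.06891, 2026.
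\bibitem{FGL15} M.~Feldman, N.~Gravin, and B.~Lucier. Combinatorial auctions via posted prices. In \emph{SODA}, 2015.
\bibitem{HKS07} M.~Hajiaghayi, R.~Kleinberg, and T.~Sandholm. Automated online mechanism design and prophet inequalities. In \emph{AAAI}, 2007.
\bibitem{KRTV13} T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In \emph{ESA}, 2013.
\bibitem{KW12} R.~Kleinberg and S.~M. Weinberg. Matroid prophet inequalities. In \emph{STOC}, 2012.
\bibitem{KS77} U.~Krengel and L.~Sucheston. Semiamarts and finite values. \emph{Bulletin of the American Mathematical Society}, 1977.
\bibitem{PV24} S.~Perez-Salazar and V.~Verdugo. Optimal guarantees for online selection over time. arXiv:2408.11224, 2024.
\bibitem{RZ91} S.~J. Russell and S.~Zilberstein. Composing real-time systems. In \emph{IJCAI}, 1991.
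\bibitem{Sin26} S.~Singla. The matroid secretary conjecture is true. arXiv:2609.14555, 2026.
\end{thebibliography}

\appendix
\section{Proofs Deferred from Sections~\ref{sec:prelim} and~\ref{sec:reduction}}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:padding}]
Call the periods that replace period $t$ \emph{block} $t$, and call its last $\lfloor K\lambda_t\rfloor+1$ periods its \emph{padding}. Given a policy for the new instance, let $A_t$ be the set held in the first padding period of block $t$. An element of $N_t$ belongs either to none of these sets or to exactly $A_t,\ldots,A_d$, where $d$ is fixed during block $t$. So the sets $A_t$ define a policy for the original instance. Throughout the padding of block $t$, the set held is contained in $A_t$. The values and the number of other periods are bounded independently of $K$. Hence the new policy has value at most $KW+O(1)$.

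Conversely, take a schedule $(A_t)$ for the original instance, and hold each element until the end of its last block. The set held during block $t$ is contained in $A_t$, and it equals $A_t$ during the padding. The new prophet value is therefore at least $KP$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:measure}]
For (ii), let $\phi(u)=1/h$. Since $\phi(u)\le1/u$, we have $u\le h$. Thus $\mu_h([h,1])=e^{-u}/h\ge(1-h)/h$.

The quantities in (i) and (iii) do not change when $h$ and the interval are scaled together, so we take $h=1$. We use the identity $\phi(s)e^{-s}=1/(es)$.

For (i), the integral is zero if $a<1$. Otherwise, let $a=\phi(u)$. If $b<1$, the integral equals
\[
\frac1e+\int_u^1\frac{\mathrm ds}{es}-be^{-u}=\frac{1-be^{1-u}-\ln u}e\le\frac{-\ln(be^{1-u})-\ln u}e=\frac{\ln(a/b)}e,
\]
where we used $1-x\le-\ln x$. If $b\ge1$, write $b=\phi(u')$ with $u<u'\le1$. The integral equals
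\[
\frac1e\Big(\ln\frac{u'}u-\frac{e^{u'-u}-1}{u'}\Big)\le\frac1e\Big(\ln\frac{u'}u-(u'-u)\Big)=\frac{\ln(a/b)}e.
\]

For (iii), write $\ell=\phi(u)$, $\rho\ell=\phi(u')$ and $\zeta=\ln(u'/u)$. Then
\[
\rho\ell\,\mu_1((\rho\ell,\ell])\le\int_u^{u'}\frac{\mathrm ds}{es}=\frac\zeta e,
\qquad
\ln\frac1\rho=\zeta-u'(1-e^{-\zeta})\ge\zeta-1+e^{-\zeta}.
\]
The function $\zeta-1+e^{-\zeta}$ increases strictly from $0$ to $\infty$. So $\zeta$ is bounded by a function of $\rho$ that tends to $0$ as $\rho\to1$.
\end{proof}

\section{Proofs Deferred from Section~\ref{sec:iid}}\label{app:iid}

\begin{proof}[Proof of Proposition~\ref{prop:iid-hard}]
For each $s\in\{1/n,2/n,\ldots,1\}$, define a \emph{mode} with parameters
\[
z=\frac1{\sqrt{1+s^2}},\qquad r=1+\frac s{\sqrt{1+s^2}}.
\]
They satisfy $z\le1\le r\le2$ and $z^2+r^2=2r$. Therefore
\begin{equation}\label{eq:modes}
z+rs=s+\sqrt{1+s^2},\qquad\int_0^1\max\{z,rx\}\dd x=\frac{z^2+r^2}{2r}=1.
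\end{equation}
Let $p=n^{-1/2}$. A request is empty with probability $1-p$. Otherwise it has a uniformly random label in $[n^2]$. For each mode, it then offers one \emph{small} element of value $r/(pn)$, and one \emph{large} element of value $z$ for every list of at most $n$ labels. A feasible set uses a single mode, at most one element per request, and at most one large element. If it has a large element, the list of that element must contain the labels of all its small elements. This family is downward-closed.

\noindent{\bf Static algorithms.} For a horizon $T\ge n^{3/4}$, use the mode $s=T/n$. Accept small elements up to period $T-\lfloor n^{3/4}\rfloor$. From the next non-empty request, accept the large element that lists their labels. By \eqref{eq:modes}, $V_T\ge s+\sqrt{1+s^2}-o(1)$, uniformly in $T$. Hence $\sum_TV_T\ge(1/\kappa-o(1))n$.

\noindent{\bf Policies.} Call period $j$ \emph{closed} if a large element accepted earlier is held in it, and \emph{open} otherwise. This is determined before request $j$ arrives. Let $\chi_j$ indicate that request $j$ is non-empty. Then
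\[
Z_t=\sum_{j\le t,\ j\text{ open}}\frac{\chi_j-p}{pn}
\]
is a martingale with $\EE[Z_n^2]\le1/(pn)$. By Doob's inequality, $Z^*=\max_t|Z_t|$ satisfies $\EE[Z^*]\le2/\sqrt{pn}=o(1)$.

Two kinds of reward are negligible. In a closed period, a small element can be accepted with probability at most $p/n$, and it earns at most $2/p$. Such elements contribute at most $2$ in expectation. Large elements earn at most $pn=o(n)$ in expectation during their arrival periods.

For the remaining reward, consider a maximal interval $\{a,\ldots,d\}$ in which the set held is non-empty and has one fixed mode $(z,r)$. All elements held in it arrived during it. The remaining reward in this interval is at most
\[
\sum_{\substack{a\le j\le d\\ j\text{ closed}}}z+\sum_{t=a}^d\ \sum_{\substack{a\le j\le t\\ j\text{ open}}}\frac{r\chi_j}{pn}
\le\sum_{j=a}^d\max\Big\{z,\frac{r(d-j+1)}n\Big\}+4(d-a+1)Z^*.
\]
The sequence $\max\{z,ri/n\}$ is non-decreasing in $i$. So its average over $1\le i\le d-a+1$ is at most its average over $[n]$, which is at most $1+2/n$ by \eqref{eq:modes}. Summing over the intervals and taking expectations gives $v(\pi)\le(1+o(1))n$.
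\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bessel}]
We use $\sigma y''+y'=y$, together with $y(0)=y'(0)=1$ and $y''(0)=1/2$. Let $p=y'/y>0$, so that $f'(w(\sigma))=p(\sigma)$. We have $\sigma p'=1-p-\sigma p^2$ and $p'(0)=-1/2$. At a first positive zero of $p'$ we would have $p''\ge0$. But differentiating the last equation gives $\sigma p''=-p^2<0$ at such a point. So $p$ is decreasing, and $f$ is increasing and concave, with $f(0)=f'(0)=1$.

Next, $(y^2-\sigma y'^2)'=y'^2$, and so $G'(y(\sigma))=y'(\sigma)$. This derivative is increasing and equals $1$ at $\sigma=0$, where $G=1$. Thus $G$ is increasing, convex and continuously differentiable. Since $(\sigma G(y(\sigma)))'=G(y(\sigma))+\sigma y'^2=y^2$, we obtain
\[
\int_0^Yf(s)\dd s=\int_0^{\sigma^*}y(\sigma)^2\dd\sigma=\sigma^*G(Y).
\]

Finally, for $x=y(\sigma)$ we have
\[
\frac{G(x)+sG'(x)}x=y(\sigma)+\big(s-w(\sigma)\big)p(\sigma).
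\]
This is the tangent line to $f$ at $w(\sigma)$, so it is at least $f(s)$. For $x\le1$, the tangent line at $0$ gives $xf(s)\le x(1+s)\le x+s=G(x)+sG'(x)$.
\end{proof}

\end{document}
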